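# Optimal Probability Inequalities for Kernel Embeddings of Finite Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

The squared norm of the *kernel embedding* of $N$ data points is an average of $N^2$ kernel values. Inequalities for *sampling without replacement* bound the error made when only $T$ values are read, but they profit from the finite size of the dataset only when $T$ is of order $N^2$. We determine the best possible inequality over all adaptive randomized algorithms and find that finiteness is worth a polynomial factor as soon as $T$ exceeds $N$. For $N\le T\le cN^2$, the optimal error at failure probability $e^{-t}$ has exact order $\min\{\sqrt{tN},N\}/T$, in place of $\sqrt{t/T}$. When the norm of the embedding is at most $\rho$, we determine the optimal error as a function of $N$, $T$, $\rho$ and $t$, up to logarithmic factors. For the maximum mean discrepancy at fixed confidence, the answer is $\min\{T^{-3/8},N/T\}$ up to such factors. One ingredient is a deterministic Nyström approximation with spectral error $O(N/m)$ from $O(Nm)$ kernel evaluations, which is optimal.

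## 1 INTRODUCTION

The *kernel embedding* represents a distribution by a point of a reproducing kernel Hilbert space (Smola et al., 2007). Two-sample tests and many other methods use this point through norms and inner products (Gretton et al., 2012). On a large dataset these are too expensive to compute exactly. Schneider (2016) bounded the error caused by passing to a random subset, and showed that the bound improves because the dataset is finite.

Two questions remain. How small can the error be made with a given amount of work, and how much is the finiteness of the dataset worth? We answer both for the norm of the embedding.

### 1.1 The Kernel Mean Embedding

Let $k$ be a kernel with feature map $\phi$, and let $x_1,\dots,x_N$ be a fixed dataset. Put $z_i=\phi(x_i)$ and scale $k$ so that $\|z_i\|\le1$. The embedding and its squared norm are

$$\mu=\frac1N\sum_{i=1}^N z_i,\qquad S=\|\mu\|^2=\frac1{N^2}\sum_{i,j=1}^N K_{ij},\qquad K_{ij}=k(x_i,x_j).$$

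The matrices $K$ that arise are exactly the positive semidefinite matrices with diagonal at most $1$. We call them *kernel matrices*.

The *maximum mean discrepancy* (MMD) between two datasets $(x_i)$ and $(y_i)$ of size $N$ poses the same problem. It equals $2\|\mu\|$ for $z_i=(\phi(x_i)-\phi(y_i))/2$, and each $\langle z_i,z_j\rangle$ costs four kernel values. Conversely, one may take $\phi(y_i)=-\phi(x_i)$.

### 1.2 A Budget of Kernel Evaluations

We count kernel evaluations, as do Cesa-Bianchi et al. (2015) and Fernandez et al. (2019).

**Definition 1** (Optimal Error). *An* algorithm with budget $T$ *reads at most $T$ entries of $K$, chosen adaptively and possibly at random, and returns a number $\hat S$. Let $\Delta(N,T,\rho,\delta)$ be the infimum of all $\epsilon$ for which some such algorithm satisfies*

$$\Pr\big(|\hat S-S|>\epsilon\big)\le\delta$$

*for every $N\times N$ kernel matrix with $\|\mu\|\le\rho$. Define $\epsilon^*(N,T,\delta)$ in the same way for estimating $\|\mu\|$ over all kernel matrices.*

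Throughout, $T\ge3$, $0<\rho\le1$ and $0\le\delta\le1/10$. We write

$$t=\log(1/\delta),\qquad L=\log T,$$

with $t=\infty$ allowed. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. For matrices, $\|\cdot\|$ is the operator norm and $|\cdot|_F$ is the Frobenius norm.

### 1.3 Contributions and Outline

Our main theorem gives the optimal probability inequality in all four parameters.

**Theorem 1.** *There is $c_0>0$ such that for all $T\le c_0N^2$,*

$$cL^{-2}\,\Psi\le\Delta(N,T,\rho,\delta)\le CL^2\,\Psi,$$

*where*

$$\Psi=\min\Big\{\sigma\sqrt t,\ \rho^2,\ \frac NT\Big\},\qquad \sigma=\min\Big\{\frac{\rho N}T,\ \frac1{T^{3/4}}+\frac\rho{\sqrt T},\ \frac{\sqrt N}T\Big\}.$$

*With no restriction on $\|\mu\|$, the logarithms disappear:*

$$\Delta(N,T,1,\delta)\asymp\min\Big\{1,\ \sqrt{\frac tT},\ \frac{\sqrt{tN}}T,\ \frac NT\Big\}.\tag{1}$$

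Thus the best achievable tail is Gaussian with scale $\sigma$, up to a cutoff at which failure can be excluded altogether. The three terms containing $N$ are the finite-population effects. For $T\ge N$ the scale passes through four regimes.

| Range of $\rho$ | Order of $\sigma$ |
|---|---|
| below $T^{1/4}/N$ | $\rho N/T$ |
| $T^{1/4}/N$ to $T^{-1/4}$ | $T^{-3/4}$ |
| $T^{-1/4}$ to $\sqrt{N/T}$ | $\rho/\sqrt T$ |
| above $\sqrt{N/T}$ | $\sqrt N/T$ |

The second theorem concerns the norm itself, and hence the MMD.

**Theorem 2.** *For $T\le c_0N^2$ we have $cL^{-2}\epsilon_0\le\epsilon^*(N,T,\delta)\le CL^2\epsilon_0$, where*

$$\epsilon_0=\min\Big\{1,\ \frac{t^{1/4}}{T^{3/8}}+\sqrt{\frac tT},\ \frac{N\sqrt t}T,\ \sqrt{\frac NT}\Big\}.$$

At fixed confidence, finiteness therefore starts to help at $T\approx N$ for the squared norm and at $T\approx N^{8/5}$ for the norm.

The cutoff $N/T$ can be reached for all reweightings of the data at once.

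**Theorem 3.** *For $1\le m\le N$, a deterministic algorithm reads at most $CNm$ entries of any kernel matrix $K$ and selects at most $m$ data points with the following property. If $P$ is the orthogonal projection onto the span of their features, then the Nyström approximation $\hat K_{ij}=\langle Pz_i,Pz_j\rangle$ is determined by the entries read and satisfies*

$$0\preceq K-\hat K\preceq\frac{CN}m\,I.$$

For example, $\hat K$ gives the squared MMD between the two halves of *every* equal split of the data to within $C/m$. By Eq. (1) with $\delta=0$, this trade-off between error and evaluations is optimal.

The paper is organized as follows.

- Section 2 reviews earlier inequalities.
- Section 3 proves Theorem 3 and the upper bound in Eq. (1).
- Section 4 gives two estimators for small embeddings.
- Section 5 proves the lower bounds.
- Section 6 completes the proofs of Theorems 1 and 2.

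## 2 EARLIER INEQUALITIES

For the embedding $\mu_n$ of $n$ points drawn without replacement, Schneider (2016) proved

$$\Pr\big(\|\mu_n-\mu\|\ge\epsilon\big)\le2\exp\Big(-\frac{n\epsilon^2}{8\,(1-\frac{n-1}N)}\Big).$$

Shekhar and Ramdas (2026) give further confidence bounds in this setting. A budget $T$ allows $n\approx\sqrt T$, so the error for the norm is of order $\sqrt t\,T^{-1/4}$. One can instead average $T$ random entries, as in an incomplete U-statistic (Blom, 1976). The inequality of Serfling (1974) then bounds the error for $S$ by $C\sqrt{t/T}\sqrt{1-(T-1)/N^2}$. Both corrections are constant factors in the range of our theorems.

Deterministically, Bhattacharjee et al. (2024) obtain spectral error $N/m$ from $O(Nm^2)$ entries chosen in advance. They reduce this to $Nm$, up to logarithms, when all entries lie in $\{-1,0,1\}$. Theorem 3 uses adaptivity to reach $O(Nm)$ for every kernel matrix. Randomized Nyström methods reach this error with extra logarithmic factors and a positive failure probability (Musco and Musco, 2017).

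Subquadratic two-sample tests have been built from Nyström approximation (Chatalic et al., 2025), thinning (Carrell et al., 2025) and random features (Choi and Kim, 2024); see also Choi et al. (2026). These works study the power of a test. For particular nonnegative kernels, Backurs et al. (2021) and Shah et al. (2025) estimate $S$ to relative error using the coordinates of the data. We estimate $S$ on a fixed dataset and assume only that the kernel is bounded.

## 3 A DETERMINISTIC NYSTRÖM APPROXIMATION

The *second moment* of a list of vectors is the average of $z\otimes z$ over the list. The next lemma is a regularized form of the lower barrier argument of Batson et al. (2012). Related one-sided selections appear in Chkifa et al. (2026).

**Lemma 1.** *Let a list of vectors of norm at most $1$ have second moment $\Sigma$, and let $0<\eta<1$. From its Gram matrix one can select $m$ of its vectors, repetitions allowed, whose second moment satisfies*

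$$\Sigma'\succeq(1-\eta)\Sigma-\frac1{\eta m}I.$$

*Proof.* Work in the span of the list and put $p(A)=\operatorname{tr}(\Sigma A^{-1})$. Suppose that $A\succ0$ and $p(A)\le\eta$, as holds for $A=I/\eta$. Then $\Sigma\preceq\eta A$. Hence $B=A-(1-\eta)\Sigma$ satisfies $(1-\eta)A\preceq B\preceq A$, and $1+p(B)\le1/(1-\eta)$. With $q=\operatorname{tr}(\Sigma B^{-1}\Sigma B^{-1})$,

$$p(B)-p(A)=(1-\eta)\operatorname{tr}(\Sigma B^{-1}\Sigma A^{-1})\le(1-\eta)q.$$

The Sherman–Morrison formula gives

$$p(B)-p(B+z\otimes z)=\frac{\langle z,B^{-1}\Sigma B^{-1}z\rangle}{1+\langle z,B^{-1}z\rangle}.$$

Over the list, the numerator averages to $q$ and the denominator to $1+p(B)$. Some $z$ therefore makes the ratio at least $(1-\eta)q$, and then $p(B+z\otimes z)\le\eta$. Select this $z$, replace $A$ by $B+z\otimes z$, and repeat. After $m$ steps, $I/\eta-m(1-\eta)\Sigma+m\Sigma'\succ0$. □

We apply the lemma by merging and reducing lists of slowly growing length, as Chazelle and Matoušek (1996) do for set systems.

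*Proof of Theorem 3.* Append zero vectors until the length is $N'=8^hm<8N$, and let $\Sigma$ be the second moment of the result. Cut it into lists of length $m$.

Round $j=0,\dots,h-1$ starts with $8^{h-j}$ lists of length $2^jm$. Join them eight at a time and read the Gram matrix of each union. Reduce each union to length $2^{j+1}m$ by Lemma 1 with $\eta_j=2^{-j/2}/8$. This round reads at most $8\cdot2^{-j}N'm$ entries. The average second moment $\Sigma_j$ of the lists satisfies

$$\Sigma_{j+1}\succeq(1-\eta_j)\Sigma_j-\frac{4\cdot2^{-j/2}}mI.$$

Since $\sum_j\eta_j<1/2$, we get $\Sigma_h\succeq\Sigma/2-(14/m)I$.

Reduce the last list to length $m$ with $\eta=1/2$, reading at most $N'm$ entries. The selected vectors have second moment $\Sigma'\succeq\Sigma/4-(9/m)I$. As $(I-P)\Sigma'=0$, it follows that $\|(I-P)\Sigma(I-P)\|\le36/m$.

The matrix $K-\hat K$ is the Gram matrix of the vectors $(I-P)z_i$, so its norm is at most $36N'/m$. Reading the $m$ selected columns of $K$ determines $\hat K$. □

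We now use $\hat K$ as a control variate, in the manner of Meyer et al. (2021).

**Proposition 1.** *The upper bound in Eq. (1) holds for all $T\le N^2$.*

*Proof.* The output $0$ has error at most $1$. The average of $T$ independent uniform entries has error $C\sqrt{t/T}$ by Hoeffding's inequality. This suffices if $T\le CN$.

Otherwise spend half the budget on Theorem 3, with $m\asymp T/N$, and put $R=K-\hat K$. The average of $\hat K$ is always within $\|R\|/N\le CN/T$ of $S$. This settles $t\ge N$.

For $t<N$, add to it the average of $\lfloor T/2\rfloor$ independent uniform entries of $R$. We have $|R_{ij}|\le1$ and

$$N^{-2}|R|_F^2\le N^{-2}\|R\|\operatorname{tr}R\le CN/T.$$

Bernstein's inequality bounds the error by $C(\sqrt{tN}+t)/T\le C\sqrt{tN}/T$. □

## 4 BALANCED SAMPLING WITHOUT REPLACEMENT

A random vector $e$ is *$\Gamma$-sub-Gaussian* if $\mathbb E\exp\langle f,e\rangle\le\exp(\langle f,\Gamma f\rangle/2)$ for all $f$. By Hsu et al. (2012), this implies

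$$\Pr\Big(\|e\|>\sqrt{\operatorname{tr}\Gamma}+\sqrt{2y\|\Gamma\|}\Big)\le e^{-y}\qquad(y>0).\tag{2}$$

**Theorem 4** (Bansal et al., 2018). *For vectors $w_1,\dots,w_s$ of norm at most $1$, one can sample signs $\varepsilon_i$ such that $\sum_i\varepsilon_iw_i$ is $CI$-sub-Gaussian.*

Only the Gram matrix is needed, since it determines the vectors up to isometry. The halving scheme below follows Dwivedi and Mackey (2024), Shetty et al. (2022) and Carrell et al. (2025). The augmented vectors in its proof come from Harshaw et al. (2024).

**Lemma 2.** *Let $n$ and $s\le n/2$ be powers of two. With at most $2ns$ evaluations, and with none if $s=1$, one can select a random half of any $n$ feature vectors such that the change in their mean is $\Gamma$-sub-Gaussian, where*

$$\|\Gamma\|\le\frac C{ns},\qquad\operatorname{tr}\Gamma\le\frac Cn.$$

*Proof.* Pair the vectors, put $v_i=(z_{2i-1}-z_{2i})/2$, and group the pairs into blocks of $s$. A sign $\varepsilon_i$ selects one member of pair $i$, and the mean changes by $\frac2n\sum_i\varepsilon_iv_i$. For $s=1$ use independent uniform signs.

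Otherwise apply Theorem 4 independently in each block to $w_i=(v_i,\mathbf e_i)/\sqrt2$, where the $\mathbf e_i$ are new orthonormal vectors. Let $A=\sum v_i\otimes v_i$, summed over the block. Given $f$, put $g=(I+A)^{-1}f$ and $f'=(Ag,\sum_i\langle g,v_i\rangle\mathbf e_i)$. Then

$$\langle f,v_i\rangle=\sqrt2\,\langle f',w_i\rangle,\qquad\|f'\|^2=\langle f,A(I+A)^{-1}f\rangle.$$

So the block's signed sum is $CA(I+A)^{-1}$-sub-Gaussian. This operator has norm at most $C$ and trace at most $Cs$. Add over the $n/(2s)$ blocks and multiply by $4/n^2$. □

**Proposition 2.** *Let $C\le T\le N^2$ and $\delta>0$. There are algorithms with budget $T$ that satisfy, each with probability at least $1-\delta$,*

$$|\hat S_1-S|\le CL\sqrt{t/T}\,\Big(\|\mu\|+LT^{-1/4}+L^2\sqrt{t/T}\Big),\tag{3}$$

$$|\hat S_2-S|\le CL^2\,\|\mu\|\sqrt t\,N/T.\tag{4}$$

*Proof.* Padding with zero vectors makes $N$ a power of two and rescales $\mu$ by a known factor in $[1/2,1]$. Let $B$ be the largest power of four not exceeding $T/(10\log_2T)$.

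For a power of two $n_0\le\sqrt B$, halve the dataset repeatedly until $n_0$ points remain. At size $n_j=2^jn_0$ use

$$s_j=\max\{1,\min(n_j/2,\,B/n_j)\}.$$

Steps with $n_j\ge B$ are free, so the cost is at most $2B\log_2T\le T/5$. Let $\mu+e$ be the mean of the remaining points. Applying Lemma 2 conditionally at each step shows that $e$ is $vI$-sub-Gaussian, with

$$v\le\sum_{j\ge1}\frac C{n_js_j}\le C\Big(\frac1{n_0^2}+\frac LB\Big)\le\frac{CL}{n_0^2}.$$

For Eq. (4), take $n_0=\max\{1,B/N\}$ and $\hat S_2=\langle\mu+e,\mu\rangle$. This needs $Nn_0$ further entries, which is affordable if $N\le T/2$. The error $\langle e,\mu\rangle$ is at most $C\|\mu\|\sqrt{vt}$ in absolute value, with probability $1-\delta$. If $N>T/2$, the output $0$ satisfies Eq. (4).

For Eq. (3), take $n_0=\sqrt B$, so that $n_js_j=\max\{n_j,B\}$ and $v\le CL^2/T$. Apply Eq. (2) to step $j$ with $y=t+j+1$. With probability at least $1-\delta/4$,

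$$\|e\|\le C\sum_{j\ge1}\Big(\frac1{\sqrt{n_j}}+\sqrt{\frac{t+j+1}{\max\{n_j,B\}}}\Big)\le C\Big(LT^{-1/4}+L^2\sqrt{t/T}\Big).$$

Draw an independent copy $e'$ and return $\hat S_1=\langle\mu+e,\mu+e'\rangle$, a cross statistic in the spirit of Shekhar et al. (2022). This needs $B$ further entries. Its error is $\langle\mu,e\rangle+\langle\mu+e,e'\rangle$. The sub-Gaussian tail bound, applied to $e$ and then to $e'$ given $e$, bounds it by $C\sqrt{vt}\,(\|\mu\|+\|e\|)$ with probability at least $1-\delta/2$. □

## 5 LOWER BOUNDS FOR ADAPTIVE ALGORITHMS

In this section $\delta>0$, and we assume that

$$T\text{ is a power of four},\qquad N\text{ is a power of two},\qquad C_0\sqrt T\le N\le T,\tag{5}$$

where $C_0$ is a sufficiently large power of two. In particular, $N$ and $T$ are large. We draw $K$ at random, so by averaging it suffices to treat deterministic algorithms. On inputs that are not kernel matrices an algorithm may act arbitrarily within its budget.

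### 5.1 Large Embeddings

We use the theorem of Erdős (1945) that a family of subsets of $\{1,\dots,n\}$ with no chain of $w+1$ sets has size at most the sum of the $w$ largest binomial coefficients.

**Proposition 3.** *If $\rho^2\ge N/T$, then $\Delta(N,T,\rho,\delta)\ge c\min\{\sqrt{tN},N\}/T$.*

*Proof.* Put $q=64T/N\le N/2$. Give each point a label $a_i\in\{1,\dots,q\}$ and a bit $b_i$. In the first half of the dataset, every label occurs $N/(2q)$ times and all bits are $1$. In the second half, labels and bits are independent and uniform. Define the kernel matrix

$$K_{ii}=1,\qquad K_{ij}=b_ib_j\mathbf 1\{a_i=a_j\}\quad(i\ne j).$$

For every choice of bits, $S\le\bar S:=N^{-2}\#\{(i,j):a_i=a_j\}$, and $\mathbb E\bar S\le2/q$.

Call a point $i$ of the second half *exposed* if the algorithm reads some $K_{ij}$ with $j\ne i$ and $a_j=a_i$. Fix everything except $(a_i,b_i)$. Until $i$ is exposed, the run follows a fixed path, along which $i$ is compared with, say, $\ell\le q$ distinct labels. Thus $i$ is exposed with probability $\ell/q$. The $h$-th of these comparisons takes place with probability $1-(h-1)/q$, so the expected number of reads involving $i$ is at least $\ell/2$. Summing over $i$, the expected number of exposed points is at most $4T/q=N/16$.

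By Markov's inequality, with probability at least $1/2$ we have $\bar S\le N/T\le\rho^2$, and at least $n=N/4$ points of the second half are unexposed. Given the labels and the exposed bits, the output is fixed and the unexposed bits are independent and uniform. Condition also on all but $n$ of these bits.

Switching one bit from $0$ to $1$ increases $S$ by at least $1/(qN)=1/(64T)$. If $\epsilon<w/(128T)$, the bit patterns with $|\hat S-S|\le\epsilon$ therefore contain no chain of $w+1$ elements. Their probability is at most the sum of the $w$ largest probabilities of $\mathrm{Bin}(n,1/2)$.

Each binomial probability is at most $n^{-1/2}$. Moreover,

$$\Pr\big(\mathrm{Bin}(n,1/2)\ge n/2+w\big)\ge\tfrac1{15}e^{-16w^2/n}$$

for even $n$ and integers $0\le w\le n/8$ (Matoušek and Vondrák, 2008). Take $w=\lceil c\min\{\sqrt{tn},n\}\rceil$. The first fact for $t\le5$, and the second for $t>5$, show that the sum is below $1-2e^{-t}$. The algorithm thus fails on an admissible input with probability greater than $\delta$. □

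### 5.2 Low-Rank Noise on Sparse Patterns

For small embeddings we will hide a constant shift of all entries in noise. Independent noise in the entries of a kernel matrix can only have size about $N^{-1/2}$, which is too little. We build low-rank noise of size about $T^{-1/4}$, up to logarithms, that is as flexible as independent noise on sparse sets of entries. Tensor sketches of such patterns were studied by Dasarathy et al. (2015). We need a bound that holds for all patterns simultaneously.

Put $D=2\sqrt T$ and $m=2\lceil C_1DL^4\rceil$, where the large constant $C_1$ is chosen before $C_0$. A set $Q$ of index pairs is *sparse* if it is symmetric, has at most $D^2$ elements, and has at most $D$ in each row. Write $|\tau|_Q^2=\sum_{(i,j)\in Q}\tau_{ij}^2$ and $\Pi=I-\mathbf 1\mathbf 1^\top/N$.

We use three known results.

**(G)** (Davidson and Szarek, 2001.) For $a\le b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt a+y$ of $\sqrt b$ with probability at least $1-2e^{-y^2/2}$.

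**(B)** (Tropp, 2015, Corollary 6.2.1.) Let $Z$ be a random $a\times b$ matrix with $\|Z\|\le r$, $\|\mathbb EZZ^\top\|\le r$ and $\|\mathbb EZ^\top Z\|\le r$. The mean of $n$ independent copies has expected distance at most $C(\sqrt\lambda+\lambda)$ from $\mathbb EZ$ in operator norm, where $\lambda=r\log(a+b)/n$.

**(K)** (Krahmer et al., 2014, Theorem 3.1, with Dudley's bound.) Let $\mathcal B$ be a set of matrices with $|B|_F\le1$ and $\|B\|\le b$. Suppose its covering numbers in operator norm satisfy $\beta:=\int_0^\infty\sqrt{\log\mathcal N(\eta)}\,d\eta\le1$. For a standard Gaussian vector $g$ and $0<y\le1$,

$$\Pr\Big(\sup_{B\in\mathcal B}\big|\|Bg\|^2-|B|_F^2\big|\ge C(\beta+b)+y\Big)\le2e^{-cy^2/b^2}.$$

**Lemma 3.** *There are $Y,Y'\in\mathbb R^{N\times m}$, with zero column sums and rows of norm at most $2$, such that the map*

$$\mathcal L(E)=YEY'^\top+Y'E^\top Y^\top$$

*has the following property. For each index set $H$ with $|H|\le D$ there is a subspace $\mathcal V_H\subset\mathbb R^{m\times m}$ such that:*

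1. *For $E\in\mathcal V_H$, the matrix $\mathcal L(E)$ vanishes on the rows and columns in $H$.*
2. *For every sparse $Q\subset H^c\times H^c$ and every symmetric $\tau$, some $E\in\mathcal V_H$ satisfies $\mathcal L(E)=\tau$ on $Q$ and $|E|_F\le4|\tau|_Q$.*

*Proof.* Take $Y=\Pi G$ and $Y'=\Pi G'$, where $G,G'$ have independent $N(0,1/m)$ entries. The row bounds fail with probability at most $CNe^{-cm}$. There are at most $(N+1)^D$ sets $H$, so it suffices to treat one $H$ with failure probability $Ce^{-cm}$.

*The subspace.* Let $\Pi_H$ project onto the vectors that vanish on $H$ and sum to zero. As a function of $(I-\Pi_H)G$, choose an $m\times(m/2)$ matrix $P$ with orthonormal columns and $(I-\Pi_H)GP=0$. Then $U=YP=\Pi_HGP$ has the law of $\Pi_HG_0$, where $G_0$ is $N\times(m/2)$ with independent $N(0,1/m)$ entries. Define $P'$ and $U'$ likewise, and put $\mathcal V_H=\{PBP'^\top\}$, with $B$ arbitrary. Property 1 follows.

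Let $\mathcal A$ consist of the matrices with $|A|_F=1$ that are supported on a sparse subset of $H^c\times H^c$. The adjoint of $B\mapsto(UBU'^\top)|_Q$ is $A\mapsto U^\top AU'$. Property 2 will therefore follow, by solving $UBU'^\top=\tau/2$ on $Q$, once we show

$$|U^\top AU'|_F\ge1/8\qquad(A\in\mathcal A).\tag{6}$$

*The right factor.* By (G) and a union bound over supports, with probability $1-Ce^{-cm}$ we have $\|U'\|\le2+\sqrt{N/m}$ and

$$\|a\|/2\le\|a^\top U'\|\le\|a\|\tag{7}$$

for all $a$ supported on at most $D$ indices of $H^c$. Fix such a $U'$. Applying Eq. (7) to each row of $A$ gives $1/2\le|AU'|_F\le1$. Each column of $A$ has at most $D$ nonzero entries, so $|(I-\Pi_H)A|_F\le\sqrt{2D/N}$. Consequently,

$$|\Pi_HAU'|_F\ge\tfrac12-\sqrt{2D/N}\,\big(2+\sqrt{N/m}\big)\ge\tfrac14 .$$

*Covering numbers.* We use Maurey's sampling method. For $A_{ij}\ne0$ put

$$w_{ij}=\operatorname{sign}(A_{ij})\,\big\lceil2\min\{D,1/|A_{ij}|\}\big\rceil.$$

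Let $u'_j$ be row $j$ of $U'$, written as a column. Let $Z=w_{ij}\mathbf e_iu_j'^\top$ with probability $A_{ij}/w_{ij}$, and let $Z=0$ with the remaining probability. This is possible because

$$\sum_{i,j}A_{ij}/w_{ij}\le\tfrac12\sum_{i,j}\big(|A_{ij}|/D+A_{ij}^2\big)\le1.$$

We have $\mathbb EZ=AU'$ and $\|Z\|\le2D$. Since $A_{ij}w_{ij}\le3$,

$$\mathbb EZZ^\top\preceq3DI,\qquad\mathbb EZ^\top Z\preceq3\sum_jd_ju_j'u_j'^\top\preceq3DI,$$

where $d_j$ counts the nonzero entries in column $j$. The last step uses Eq. (7): the vector $(d_j/D)_j$ is a convex combination of indicators of sets of size at most $D$.

By (B), for $\eta\le1$ some average of $\lceil CDL/\eta^2\rceil$ values of $Z$ is within $\eta$ of $AU'$. These values lie in a set of size $4DN^2+1$ that does not depend on $A$. Thus $\mathcal W=\{\Pi_HAU':A\in\mathcal A\}$ satisfies $\log\mathcal N(\eta)\le CDL^2/\eta^2$. For $\eta<1/(Nm)$ use the volume bound $Nm\log(3/\eta)$ instead. The entropy integral of $\mathcal W$ is then at most $C\sqrt D\,L^2$.

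*The left factor.* Apply (K) to the matrices $m^{-1/2}I_{m/2}\otimes W^\top$, $W\in\mathcal W$. Here $b=m^{-1/2}$ and $\beta\le C/\sqrt{C_1}$. With probability $1-2e^{-cm}$, every $W\in\mathcal W$ satisfies

$$|G_0^\top W|_F^2\ge\tfrac12|W|_F^2-\tfrac1{64}\ge\tfrac1{64}.$$

This is Eq. (6). □

Fix such $Y,Y'$. Write $\mathcal I_{H,Q}\tau$ for the solution of least norm in property 2. It is linear in $\tau$.

### 5.3 Small Embeddings

**Proposition 4.** *If $\rho\le T^{-1/4}$, then*

$$\Delta(N,T,\rho,\delta)\ge c\min\Big\{\rho^2,\ \frac{\sqrt t}{L^2T^{3/4}},\ \frac{\rho N\sqrt t}T\Big\}.$$

Let $\theta$ be this minimum times a sufficiently small constant. Since $\rho^2\le T^{-1/2}$, the number $\theta\sqrt T$ is as small as we wish.

Divide the indices into $M_0=8T/N$ equal *coarse* blocks, and refine these into $M=4D$ equal *fine* blocks. Let $J_0\in\mathbb R^{N\times M_0}$ and $J\in\mathbb R^{N\times M}$ be the block indicator matrices, multiplied on the left by $\Pi$. Let

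$$\omega=(X,E,F,u)\in\mathbb R^{N\times m}\times\mathbb R^{m\times m}\times\mathbb R^{M\times M}\times\mathbb R^{M_0}$$

have the Gaussian density $\gamma(\omega)\propto e^{-\mathcal E(\omega)/2}$, where

$$\mathcal E(\omega)=m|X|_F^2+m|E|_F^2+M|F|_F^2+M_0\|u\|^2.$$

With $\tilde X=\Pi X$ and a small absolute constant $\kappa$, define

$$\begin{aligned}K(\omega,\vartheta)/\kappa={}&\tilde X\tilde X^\top+\big[\mathcal L(E)+4YY^\top+4Y'Y'^\top\big]+J(F+F^\top+8I)J^\top\\&+\big[\rho\,(J_0u\mathbf 1^\top+\mathbf 1u^\top J_0^\top)+16J_0J_0^\top+(2\rho^2+\vartheta)\mathbf 1\mathbf 1^\top\big].\end{aligned}\tag{8}$$

Call $\omega$ *admissible* if $\|E\|,\|F\|,\|u\|\le4$ and the rows of $\tilde X$ have norm at most $3$. For such $\omega$ and $|\vartheta|\le\rho^2$, each of the four terms is positive semidefinite with bounded diagonal. So $K(\omega,\vartheta)$ is a kernel matrix, and the centering gives

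$$S=\kappa(2\rho^2+\vartheta)\le\rho^2.$$

Run a deterministic algorithm on $K(\omega,0)$. Let $Q$ be the set of pairs read, together with their transposes. Let $H$ be the set of rows containing more than $D$ pairs of $Q$, and let $H_0\subset H$ be those containing more than $N/2$. Then $|H|\le D$ and $|H_0|\le M_0/2$. The set $Q'=Q\cap(H^c\times H^c)$ is sparse. Put $\mathcal I=\mathcal I_{H,Q'}$.

The operator $\mathcal I$ depends on $E$ through the choices of the algorithm. We control this dependence by a martingale and by Gaussian smoothing in the style of Catoni and Giulini (2017).

**Lemma 4.** *With probability at least $0.99$, $\langle E,\mathcal I(xx^\top)\rangle\ge-C\|x\|^2$ for all $x\in\mathbb R^N$.*

*Proof.* Fix any set $H'$ with $|H'|\le D$. Let $Q_n$ be the symmetric set of pairs avoiding $H'$ that are read in the first $n$ steps, frozen just before it would cease to be sparse. Put $\mathcal I_n=\mathcal I_{H',Q_n}$. Condition on all of $\omega$ except the component of $E$ in $\mathcal V_{H'}$. Entries touching $H'$ are then constants, and every other entry is an affine functional of this component.

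Fix a symmetric $\tau$. The solution $\mathcal I_n\tau$ lies in the span of the functionals indexed by $Q_n$. The increment $\mathcal I_n\tau-\mathcal I_{n-1}\tau$ is determined by the first $n-1$ answers and is orthogonal to the earlier functionals. Up to the freezing time, $E$ is conditionally centered Gaussian with variance $1/m$ in all such directions. Hence $e^{h_n(\tau)}$ is a martingale of mean one, where

$$h_n(\tau)=m\langle E,\mathcal I_n\tau\rangle-\tfrac m2|\mathcal I_n\tau|_F^2.$$

Now take $\tau=(\xi\xi'^\top+\xi'\xi^\top)/2$ with $(\xi,\xi')\sim\pi=N(0,I_{2N}/D)$. By Markov's inequality, $\int e^{h_T}d\pi\le e^m$ with probability at least $1-e^{-m}$.

For a unit vector $x$, let $\nu$ be $\pi$ shifted by $(x,-x)$. Then $\mathrm{KL}(\nu\|\pi)=D$, $\int\tau\,d\nu=-xx^\top$, and

$$\int|\tau|_{Q_T}^2\,d\nu\le\sum_{(i,j)\in Q_T}(x_i^2+1/D)(x_j^2+1/D)\le4.$$

The inequality $\int h_T\,d\nu\le\mathrm{KL}(\nu\|\pi)+\log\int e^{h_T}d\pi$ and Lemma 3 give

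$$-m\langle E,\mathcal I_T(xx^\top)\rangle\le32m+D+m$$

for all unit $x$ simultaneously. Take a union bound over $H'$. For $H'=H$ no freezing occurs, and $\mathcal I_T=\mathcal I$. □

We now deform $\omega$ in two opposite directions, so that the first-order changes of the density cancel. This device goes back to Pfister (1981).

*Proof of Proposition 4.* Let $\Omega$ be the event on which the following hold:

- the conclusion of Lemma 4;
- $\|E\|,\|F\|,\|u\|\le3$;
- every set of at most $D$ rows of $\tilde X$ has its singular values in $[1/2,2]$.

By (G), a union bound, and Chebyshev's inequality for $\|u\|^2$, we have $\Pr(\Omega)\ge0.9$. Fix $\omega\in\Omega$.

*Step 1: splitting the shift.* Choose a union $A_0$ of $M_0/2$ coarse blocks that avoids $H_0$. It contains $2D$ fine blocks, so some union $A\subset A_0$ of $D$ fine blocks avoids $H$. Make both choices as functions of $Q$. Put

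$$\chi=\mathbf 1_{A_0},\qquad\zeta=2\chi-\mathbf 1,\qquad\psi=\chi-2\,\mathbf 1_A,\qquad W=4(\chi\chi^\top-\psi\psi^\top).$$

The vectors $\zeta$ and $\psi$ sum to zero, and

$$\mathbf 1\mathbf 1^\top=W+(4\psi\psi^\top-\zeta\zeta^\top)-(\zeta\mathbf 1^\top+\mathbf 1\zeta^\top).\tag{9}$$

The entries of $W$ are at most $8$ in absolute value. They vanish on $H\times H$ and on the rows in $H_0$.

Write $\psi=J\hat\psi$ and $\zeta=J\hat\zeta=J_0\check\zeta$, using the vectors of block values. Put

$$F'=\tfrac\theta2\big(4\hat\psi\hat\psi^\top-\hat\zeta\hat\zeta^\top\big),\qquad u'=-(\theta/\rho)\,\check\zeta.$$

Adding $F'$ to $F$ and $u'$ to $u$ changes Eq. (8) by $\theta(\mathbf 1\mathbf 1^\top-W)$, by Eq. (9). Also $|F'|_F\le3\theta M$ and $\|u'\|=\theta\sqrt{M_0}/\rho$.

*Step 2: the rows in $H$.* Define $R\in\mathbb R^{H\times N}$ by $R_{aj}=\theta W_{aj}$ for $(a,j)\in Q$ and $R_{aj}=0$ for $j\in H$. Give the remaining entries of each row a common value that makes the row sum zero. Rows in $H_0$ are zero, and every other row has at least $N/4$ remaining entries. By Cauchy–Schwarz, $|R|_F\le C\theta\sqrt T$.

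Let $\tilde X_H$ consist of the rows of $\tilde X$ in $H$, and put

$$V=R^\top(\tilde X_H\tilde X_H^\top)^{-1}\tilde X_H,$$

with $V=0$ if $H$ is empty. Then $V=\Pi_HV$, $\tilde X_HV^\top=R$ and $|V|_F\le C\theta\sqrt T$. Replacing $X$ by $X\pm V$ changes $\tilde X\tilde X^\top$ by

$$\pm(\tilde XV^\top+V\tilde X^\top)+VV^\top.$$

This equals $\pm\theta W$ on every pair of $Q$ that touches $H$.

*Step 3: the remaining pairs.* Put $\tau=\theta W-\tilde XV^\top-V\tilde X^\top$. Each row of $Q'$ has at most $D$ pairs, so $|V\tilde X^\top|_{Q'}\le2|V|_F$. Also $|VV^\top|_F\le|V|_F^2\le|V|_F$. Lemma 3 gives

$$|\mathcal I\tau|_F+|\mathcal I(VV^\top)|_F\le C\theta\sqrt T.$$

Define

$$\Phi_\pm(\omega)=\big(X\pm V,\ \ E\pm\mathcal I\tau-\mathcal I(VV^\top),\ \ F\pm F',\ \ u\pm u'\big).$$

The change in $E$ does not affect pairs touching $H$. On $Q'$ it makes the first two terms of Eq. (8) change by exactly $\pm\theta W$. Together with Steps 1 and 2, this gives

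$$K(\Phi_\pm(\omega),\mp\theta)=K(\omega,0)\quad\text{on }Q.\tag{10}$$

The algorithm therefore has the same run and the same output on these three matrices. Each of the four displacements has norm at most $1$; for $u'$ this uses $\rho\sqrt{M_0}\le C$. So both $\Phi_\pm(\omega)$ are admissible.

*Step 4: volume and density.* For fixed $Q$, the matrix $V$ is a function of $(I-\Pi_H)X$ and moves only $\Pi_HX$. The displacement of $E$ depends only on $X$, and those of $F$ and $u$ are constant. Thus $\Phi_\pm$ is a composition of shears and translations, so it is injective and preserves volume. By Eq. (10), $Q$ can be recovered by running the algorithm on $K(\Phi_\pm(\omega),\mp\theta)$. Hence each of $\Phi_\pm$ is injective and preserves volume on all of $\Omega$.

Expanding the squares,

$$\begin{aligned}\frac{\mathcal E(\Phi_+\omega)+\mathcal E(\Phi_-\omega)}2-\mathcal E(\omega)={}&m\big(|V|_F^2+|\mathcal I\tau|_F^2+|\mathcal I(VV^\top)|_F^2\big)\\&-2m\langle E,\mathcal I(VV^\top)\rangle+M|F'|_F^2+M_0\|u'\|^2.\end{aligned}$$

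Lemma 4, applied to the columns of $V$, gives $-\langle E,\mathcal I(VV^\top)\rangle\le C|V|_F^2$. The right side is therefore at most

$$C\theta^2\Big(mT+M^3+\frac{M_0^2}{\rho^2}\Big)\le C\theta^2\Big(L^4T^{3/2}+\frac{T^2}{\rho^2N^2}\Big)\le\frac t5.$$

Consequently,

$$\sqrt{\gamma(\Phi_+\omega)\,\gamma(\Phi_-\omega)}\ge e^{-t/10}\gamma(\omega)\qquad(\omega\in\Omega).\tag{11}$$

*Step 5: conclusion.* Suppose some algorithm achieves error $\epsilon<\kappa\theta$ with failure probability $\delta$. Let $\delta_\pm$ be the probability that $\omega$ is admissible and the algorithm fails on $K(\omega,\mp\theta)$. We can fix its internal randomness so that $\delta_++\delta_-\le2\delta$.

For $\omega\in\Omega$, the two deformed matrices in Eq. (10) give the same output, while their values of $S$ differ by $2\kappa\theta$. So $\Omega=\Omega_+\cup\Omega_-$, where the algorithm fails on the $\pm$ deformation for $\omega\in\Omega_\pm$. By Cauchy–Schwarz and Step 4, the left side of Eq. (11) has integral at most $\sqrt{\delta_\pm}$ over $\Omega_\pm$. Hence

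$$0.9\,e^{-t/10}\le\sqrt{\delta_+}+\sqrt{\delta_-}\le2e^{-t/2}.$$

This is false for $e^t\ge10$. □

## 6 THE OPTIMAL KERNEL EMBEDDING INEQUALITIES

*Proof of Theorem 1.* We begin with the upper bound. The output $0$ gives $\rho^2$. Proposition 1 gives $\sqrt{tN}/T$ and $N/T$, and Eq. (4) gives $\rho N\sqrt t/T$. It remains to obtain the middle term of $\sigma$. If $\rho\ge L^2\sqrt{t/T}$, it follows from Eq. (3). Otherwise the output $0$ suffices, because $\rho^2\le L^2\rho\sqrt{t/T}$.

For the lower bound we may assume $\delta>0$, since the case $\delta=0$ follows by letting $\delta$ decrease. For $N'\le N$,

$$\Delta(N',T,\rho,\delta)\le4\,\Delta(N,T,\rho,\delta).\tag{12}$$

Indeed, repeating each of $N'$ vectors $\lfloor N/N'\rfloor$ times and padding with zeros multiplies $\mu$ by a known factor in $[1/2,1]$.

Increase $T$ by a bounded factor to a sufficiently large power of four. Then decrease $N$ to the largest power of two not exceeding $\min\{N,T\}$. This changes $\Psi$ by a bounded factor, because for all $N\ge T$,

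$$\Psi\asymp\min\big\{\rho^2,\ \sqrt t\,(T^{-3/4}+\rho T^{-1/2})\big\}.$$

If $c_0$ is small enough, Eq. (5) now holds. There are two cases.

If $\rho^2<C_0T^{-1/2}$, apply Proposition 4 with $\rho/\sqrt{C_0}$ in place of $\rho$. Since $\rho T^{-1/2}\le CT^{-3/4}$, this gives $\Delta\ge cL^{-2}\Psi$.

If $\rho^2\ge C_0T^{-1/2}$, let $N'$ be the largest power of two not exceeding $\min\{N,\rho^2T\}$. It satisfies Eq. (5) and $\rho^2\ge N'/T$. Proposition 3 and Eq. (12) give

$$\Delta\ge c\min\{\sqrt{tN'},N'\}/T\ge c\Psi.$$

This case has no logarithm and includes $\rho=1$. With Proposition 1 it proves Eq. (1). □

*Proof of Theorem 2.* Suppose $|\hat S-S|\le a^2+b\sqrt S$, and let $x$ be the error of $\sqrt{\max\{\hat S,0\}}$ as an estimate of $\sqrt S$. Then $x\max\{x,\sqrt S\}\le a^2+b\sqrt S$, so $x\le a+b$. Applying this to Eq. (3), Eq. (4) and the bound $CN/T$ of Proposition 1 proves the upper bound. For bounded $T$ the output $0$ suffices.

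For the lower bound take $\rho=\epsilon_0$. Put $a=t^{1/4}T^{-3/8}$ and $b=\sqrt{t/T}$, so that $\max\{a,b\}\ge\rho/2$. We check that every term of $\Psi$ is at least $\rho^2/4$.

- The terms $N/T$ and $\rho N\sqrt t/T$ are at least $\rho^2$, by the definition of $\epsilon_0$.
- We have $\sqrt t\,(T^{-3/4}+\rho T^{-1/2})=a^2+\rho b\ge\rho^2/4$.
- The term $\sqrt{tN}/T$ is at least $N/T$ if $t\ge N$, and at least $\max\{a^2,b^2\}$ otherwise.

An estimate of $\|\mu\|\le\rho$ with error $\epsilon$, clipped to $[0,\rho]$ and squared, estimates $S$ with error $2\rho\epsilon$. Theorem 1 now gives $2\rho\,\epsilon^*\ge cL^{-2}\rho^2$. □

## 7 CONCLUSION

We determined how accurately the norm of a finite population's kernel embedding can be computed from a given number of kernel evaluations. For simple random sampling, finiteness improves the error by a constant factor. For optimal algorithms it improves the rate, and it allows a guarantee of order $N/T$ with no probability of failure.

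Eq. (1) and Theorem 3 are sharp up to constants. The general bounds in Theorems 1 and 2 leave a polylogarithmic gap. We counted evaluations and did not optimize the arithmetic between them. The lower bounds are for the worst kernel matrix, and they do not restrict methods that use the coordinates of the data or random features of a particular kernel.
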